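\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}

\title{A Complex Square Root for Computing \\ Latent Stretching in Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear autoencoder trained by gradient flow from a spectral initialization rescales each left singular vector of the data. Jain, Radhakrishnan and Uhler expressed the scale factors as nested radicals and used them to explain alignment in latent spaces. We give a short and complete proof of their theorem. When the encoder and decoder weights along a singular vector are combined into one complex number, the square of this number travels along a line segment. The trajectory can therefore be written down in advance and checked by a single differentiation, and the nested radical is the real part of its endpoint. The same computation yields their theorem on ReLU autoencoders.
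\end{abstract}

\section{Introduction}

An over-parameterized autoencoder can reconstruct its training data in many ways, and the geometry of its latent space depends on which of them training selects. Jain, Radhakrishnan and Uhler \cite[Theorem 1]{JRU} determined this selection for the linear autoencoder $x\mapsto ABx$ under spectral initialization. If the decoder $A$ and the encoder $B$ start with eigenvalues $a_0,b_0\ge 0$ along a left singular vector of the data, then, outside of degenerate cases, gradient flow takes these eigenvalues to
\begin{equation}\label{eq:limit}
b_\infty=\sqrt{\frac{\delta}{2}+\sqrt{1+\frac{\delta^2}{4}}},\qquad a_\infty=\frac1{b_\infty},\qquad\text{where }\delta=b_0^2-a_0^2 .
\end{equation}
This is their main theorem, and their results on alignment with linear autoencoders rest on it.

Our starting point is that \eqref{eq:limit} is the real form of the identity $b_\infty+ia_\infty=\sqrt{\delta+2i}$, and that the whole trajectory has an equally short description. We use this as follows.
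\begin{enumerate}
\item We prove the linear theorem, including existence of the flow for all time and its convergence, for every dataset and every spectral initialization. The argument needs no decay estimate, no algebraic equation to be solved, and no distinction between balanced and unbalanced weights. Its only outside ingredient is uniqueness of solutions for differential equations with a locally Lipschitz right-hand side.
\item We obtain the ReLU theorem \cite[Theorem 2]{JRU} from the same lemma.
\end{enumerate}
Appendices \ref{app:scalar} and \ref{app:linear} contain the entire proof of the linear theorem.

\section{Related Work}\label{sec:related}

Saxe, McClelland and Ganguli \cite{SMG} showed that spectral initialization splits the training of a linear network into planar systems, each of which conserves $b^2-a^2$. We use their splitting. The proof in \cite[Appendix E]{JRU} reaches it by an induction over gradient descent steps followed by a small-step limit. It then combines the conservation law with $a_\infty b_\infty=1$, solves a quartic, and chooses the root nearest to the initialization. That the flow converges to an interpolating solution is taken as given there. Nguyen and Mont\'ufar \cite[Appendix H.1]{NM} likewise identify the scalar limit from the conservation law, conditionally on convergence.

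Convergence of the planar system is known. It can be integrated in closed form \cite{SMG,TFHV}, or reduced to one dimension through the variables $b\pm a$ (see, e.g., \cite[Appendix A.2]{LMRVV}). The simplest argument we know in the literature, and the closest to ours, is that of Min, Tarmoun, Vidal and Mallada \cite[Section 3.1]{MTVM}. They solve for $a^2$ and $b^2$, deduce that $a^2+b^2=\sqrt{\delta^2+4(ab)^2}$, and bound this quantity from below to show that the loss decays exponentially. In our notation their identity is $|z|^2=|z^2|$. The resulting closed equation for the product $ab$ also appears, in a more general setting, in \cite[Section 3]{KRD}.

The devices we use have earlier sources as well. Squaring a complex coordinate while rescaling time by $|z|^2$ is the idea of Levi-Civita's regularization in celestial mechanics \cite{LC}. Preimages of line segments under a polynomial are familiar as trajectories of the continuous Newton method \cite{STW}. Changes of time were applied to linear networks by Azulay et al.\ \cite{AMN}. Our contribution is to use the complex square root to turn the proof of \eqref{eq:limit} into a direct verification, which we have not seen done before.

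\section{Straightening the Flow through Squaring}\label{sec:scalar}

We first treat a single decoder weight $a$ and a single encoder weight $b$. Gradient flow on the loss $\frac\lambda2(1-ab)^2$ is
\begin{equation}\label{eq:scalar}
\dot a=\lambda(1-ab)\,b,\qquad \dot b=\lambda(1-ab)\,a .
\end{equation}

\noindent\textbf{Intuition from the Complex Plane.} For $z=b+ia$ we have
\[
z^2=(b^2-a^2)+2i\,ab .
\]
Training should preserve the real part and move the imaginary part to $2$. We thus expect $z^2$ to slide along a vertical segment ending at $\delta+2i$, and we can simply \emph{define} a curve as the square root of that segment.

For $w\neq0$ with $\im w\ge0$, we write $\sqrt w$ for the root in the closed first quadrant. This is the restriction of a holomorphic branch (cut the plane along the negative imaginary axis), and the half-angle formula reads $\re\sqrt w=\sqrt{(\re w+|w|)/2}$. Checking that our curve solves \eqref{eq:scalar} gives the next lemma (proof in Appendix \ref{app:scalar}).

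\begin{lemma}\label{lem:scalar}
Let $\lambda>0$, let $a_0,b_0\ge0$ be not both zero, and put $\delta=b_0^2-a_0^2$. Then \eqref{eq:scalar} has a solution on $[0,\infty)$ starting at $(a_0,b_0)$, with $a,b\geq 0$ and $b^2-a^2=\delta$ throughout, such that
\[
b(t)+ia(t)\longrightarrow\sqrt{\delta+2i}\qquad\text{as }t\to\infty .
\]
In particular, $(a(t),b(t))$ tends to the pair $(a_\infty,b_\infty)$ in \eqref{eq:limit}.
\end{lemma}

\section{Training Limits of Over-parameterized Autoencoders}

We now pass from one pair of weights to networks. After fixing notation, we state the linear theorem and compare its proof with the earlier ones. We then turn to ReLU activations.

\subsection{Gradient Flow Preliminaries}

\begin{definition}[Training]
Let $X\in\R^{d\times n}$ have columns $x_1,\dots,x_n$, and let $f:\R^d\to\R^d$ be a network with weight matrices $A$ and $B$. \textbf{Gradient flow} is the system $\dot A=-\nabla_A\mathcal L$, $\dot B=-\nabla_B\mathcal L$ for the loss $\mathcal L=\sum_{k}\|x_k-f(x_k)\|_2^2$.
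\end{definition}

Let $U\in\R^{d\times d}$ be an orthogonal matrix of left singular vectors of $X$, and write $2XX^T=U\diag(\lambda_j)U^T$, so that $\lambda_j\ge0$.

\begin{definition}[Spectral Initialization]
An initialization of $A,B\in\R^{d\times d}$ is \textbf{spectral} if
\[
A(0)=U\diag(a_j(0))U^T,\qquad B(0)=U\diag(b_j(0))U^T,\qquad a_j(0),\,b_j(0)\ge0 .
\]
An index $j$ is \textbf{frozen} if $\lambda_j=0$ or $a_j(0)=b_j(0)=0$, and is \textbf{active} otherwise.
\end{definition}

\subsection{The Limit for Linear Autoencoders}

The following is \cite[Theorem 1]{JRU}, with the frozen indices made explicit (proof in Appendix \ref{app:linear}).

\begin{theorem}\label{thm:linear}
Let $f(x)=ABx$ with $A,B\in\R^{d\times d}$. For every $X\in\R^{d\times n}$ and every spectral initialization, gradient flow exists for all $t\ge0$ and converges to
\[
A(\infty)=U\diag(a_j(\infty))U^T,\qquad B(\infty)=U\diag(b_j(\infty))U^T .
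\]
At an active index $j$, with $\delta_j=b_j(0)^2-a_j(0)^2$,
\[
b_j(\infty)=\sqrt{\frac{\delta_j}{2}+\sqrt{1+\frac{\delta_j^2}{4}}},\qquad a_j(\infty)=\frac{1}{b_j(\infty)} .
\]
At a frozen index, both entries keep their initial values.
\end{theorem}

\noindent\textbf{Remarks.} The statement in \cite{JRU} does not set the frozen indices apart, but it is necessary to do so. For instance, $A=B=0$ is a spectral initialization and a fixed point of the flow. At a frozen index the displayed formula is correct exactly when $a_j(0)b_j(0)=1$, that is, when $b_j(0)+ia_j(0)$ already equals $\sqrt{\delta_j+2i}$. Theorem \ref{thm:linear} thus covers every case in which the original formula is true, and gives the correct limit in the others.

Table \ref{tab:compare} shows what is saved. Earlier arguments start from an unknown solution and establish its properties one at a time. Here all of these properties, the conservation law included, can be read off the formula for the curve. In exchange we perform one differentiation and one change of time.

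\begin{table}[ht]
\centering\small
\caption{Steps in the analysis of \eqref{eq:scalar}. The goal of \cite{MTVM} is a rate for the loss, so signs are not needed there.}
\label{tab:compare}
\medskip
\begin{tabular}{llll}
\toprule
Step & Jain et al.\ \cite{JRU} & Min et al.\ \cite{MTVM} & Appendix \ref{app:scalar}\\
\midrule
$b^2-a^2$ is constant & derived from the flow & derived from the flow & true by definition\\
$ab\to1$ & assumed & differential inequality, two rate bounds & $e^{-s}\to0$\\
Formula for $b$ & solve a quartic & solve quadratics in $a^2$ and $b^2$ & take a real part\\
Sign of the limit & choose the nearest root & --- & true by definition\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Limit for ReLU Autoencoders}

The nonlinear example of \cite{JRU} is another copy of \eqref{eq:scalar}, so Lemma \ref{lem:scalar} applies to it as well (proof in Appendix \ref{app:relu}). Let $\phi(u)=\max(u,0)$ act coordinatewise. Gradients are computed by the chain rule, with any fixed value assigned to $\phi'(0)$. A solution is a locally absolutely continuous curve that satisfies the flow equations at almost every time.

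\begin{theorem}\label{thm:relu}
Let $x\in\R^d$ be nonzero, $\eta=\|x\|_2^2$, and $v=(x^T,-x^T)^T\in\R^{2d}$. Train $f(y)=A\phi(By)$ on $\{x,-x\}$, starting from $A(0)=0\in\R^{d\times 2d}$ and $B(0)=vx^T$. Gradient flow has a unique solution on $[0,\infty)$, and it converges to $A(\infty)=\alpha B(0)^T$, $B(\infty)=\beta B(0)$, where $\beta>0$ and
\[
\beta^2=\frac12\left(1+\frac{\sqrt{\eta^4+4}}{\eta^2}\right),\qquad \alpha\beta=\frac1{\eta^2}.
\]
Consequently $\|B(\infty)x\|_2^2=\big(\eta^2+\sqrt{\eta^4+4}\,\big)\|x\|_2^2$.
\end{theorem}

\noindent\textbf{Remarks.} The statement of \cite[Theorem 2]{JRU} has the misprint $\alpha\beta=1/\eta$. The proof given there uses $1/\eta^2$, in agreement with the above.

\section{Conclusion}

Along each active singular direction, a linear autoencoder follows the square root of a line segment, and its stretching factor is $\re\sqrt{\delta+2i}$. Verifying this description proves convergence and identifies the limit in the same step, and it also settles the two-point ReLU model. The method relies on the splitting into planar systems. It would be interesting to know whether a matrix square root can play the same role when the initial weights do not commute with $XX^T$.

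\appendix

\section{Proof of Lemma \ref{lem:scalar}: The Square Root of a Segment}\label{app:scalar}

\begin{proof}
For $s\ge0$, define
\[
p(s)=1-(1-a_0b_0)e^{-s},\qquad z(s)=b+ia=\sqrt{\delta+2i\,p(s)} .
\]
The radicand runs along the segment from $(b_0+ia_0)^2\neq0$ to $\delta+2i$, and has positive imaginary part for $s>0$. Hence $z$ is a smooth, bounded, nonvanishing curve in the closed first quadrant, which starts at $b_0+ia_0$ and tends to $\sqrt{\delta+2i}$. The real and imaginary parts of $z^2$ give $b^2-a^2=\delta$ and $ab=p$, and differentiating $z^2$ gives $z\,\frac{dz}{ds}=i(1-ab)$.

Introduce the time $t=\int_0^s \frac{d\sigma}{\lambda|z(\sigma)|^{2}}$, which increases from $0$ to $\infty$ because $z$ is bounded. Then
\[
\dot b+i\dot a=\lambda\,\bar z\,z\,\frac{dz}{ds}=\lambda(1-ab)\,i\bar z=\lambda(1-ab)(a+ib),
\]
which is \eqref{eq:scalar}. Finally, $b\to\re\sqrt{\delta+2i}=\sqrt{(\delta+\sqrt{\delta^2+4})/2}$ and $ab=p\to1$, which is \eqref{eq:limit}.
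\end{proof}

\section{Proof of Theorem \ref{thm:linear}: Limit of Linear Autoencoders}\label{app:linear}

\begin{proof}
Since $\mathcal L=\|X-ABX\|_F^2$, gradient flow is
\[
\dot A=2(I-AB)XX^TB^T,\qquad \dot B=2A^T(I-AB)XX^T .
\]
The right-hand side is polynomial, so solutions are unique and it suffices to exhibit one. The matrices $A=U\diag(a_j)U^T$ and $B=U\diag(b_j)U^T$ solve the system exactly when each pair $(a_j,b_j)$ solves \eqref{eq:scalar} with $\lambda=\lambda_j$. Take the constant solution at each frozen index, and the solution of Lemma \ref{lem:scalar} at each active index.
\end{proof}

\section{Proof of Theorem \ref{thm:relu}: Limit of ReLU Autoencoders}\label{app:relu}

\begin{proof}
For $\varepsilon=\pm1$, let $D_\varepsilon=\diag(\phi'(\varepsilon v_k))$. Every coordinate of $x$ appears in $v$ once with each sign, so
\[
(D_1+D_{-1})v=v,\qquad v^TD_\varepsilon v=\eta .
\]
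Consider weights $A=\frac a\eta xv^T$ and $B=\frac b\eta vx^T$ with $b>0$. On the input $\varepsilon x$, the hidden layer is $h_\varepsilon=\phi(\varepsilon bv)=\varepsilon bD_\varepsilon v$ and the residual is $r_\varepsilon=\varepsilon x-Ah_\varepsilon=\varepsilon(1-ab)x$. Therefore
\begin{align*}
-\nabla_A\mathcal L&=2\sum_\varepsilon r_\varepsilon h_\varepsilon^T=2(1-ab)\,b\,xv^T,\\
-\nabla_B\mathcal L&=2\sum_\varepsilon D_\varepsilon A^Tr_\varepsilon(\varepsilon x)^T=2(1-ab)\,a\,vx^T .
\end{align*}
Such weights thus follow gradient flow when $(a,b)$ solves \eqref{eq:scalar} with $\lambda=2\eta$. The initialization is $(a_0,b_0)=(0,\eta)$. Lemma \ref{lem:scalar}, with $\delta=\eta^2$, provides a solution along which $b\ge\eta>0$. Its limit gives the stated values of $\alpha=a_\infty/\eta$ and $\beta=b_\infty/\eta$, and
\[
\|B(\infty)x\|_2^2=\|b_\infty v\|_2^2=2\eta\, b_\infty^2=\big(\eta^2+\sqrt{\eta^4+4}\,\big)\eta .
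\]

It remains to check uniqueness, since $\phi$ is not smooth. Let $\theta_k$ consist of the $k$th row of $B$ and the $k$th column of $A$. Any solution is bounded on a compact time interval, so the chain rule and $|\phi(u)|\le|u|$ give $\|\dot\theta_k\|\le C\|\theta_k\|$ almost everywhere on it. By Gr\"onwall's inequality, the units with $v_k=0$, which start at $\theta_k=0$, stay at zero and may be deleted. Along our solution, the remaining units have nonzero preactivations $\pm bv_k$. The vector field is therefore polynomial near every point of this solution, and no other solution can branch off from it.
\end{proof}

\end{document}
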